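# A Short Proof of Consistency for Classifier Based Change Point Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Londschien (2019) that a consistent classifier, trained at an arbitrary split, locates a single change point consistently. The proof rests on a one-line identity for mixture densities and a geometric series. It uses no Kullback–Leibler divergences, limit theorems, maximal inequalities or concentration inequalities. It also bounds the localization error in terms of the average error of the classifier, and it gives the rate $1/n$ for uniformly consistent classifiers.

# 1 Introduction

The aim of offline change point detection is to find the times at which the distribution of a fully observed sequence changes. We consider independent observations with a single change.

If the densities before and after the change are known, one can maximize the cumulative sum of their log-likelihood ratios. Recent finite sample bounds for this estimator are due to Yadav et al. (2026). Golubev and Spokoiny (2009) develop exponential bounds for general parametric contrasts, with a change in mean as one application.

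Without a parametric model, the likelihood ratio has to be learned. Adapting the two step search of Kaul et al. (2019), Londschien (2019) splits the sequence at an arbitrary point and trains a classifier to tell the two sides apart. Theorem 4 of that thesis states that the maximizer of the resulting gain curve is consistent whenever the classifier is. The journal version (Londschien et al., 2023, Section 3.6) obtains the rate $\log(n)/n$, assuming that the predictions are consistent uniformly over the sample. Adiga and Tandon (2022) prove accuracy bounds for a closely related estimator built from the density ratio of the two sides. Hore and Ramdas (2026, Proposition 3.2) treat scores that are learned on independent data and whose mean is assumed to change sign at the change point.

## 1.1 Our Contribution

We prove Theorem 4 of Londschien (2019), requiring only that the in-sample predictions are consistent on average. Our main observation is that the constant $\eta$, introduced there to keep logarithms finite, makes the relevant likelihood ratios have expectation strictly below one. This controls the drift and the fluctuations of the gain curve at once. We fix the setting in Section 2, state the results and compare the proof with earlier ones in Section 3, and give all proofs in Appendix A.

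# 2 Change Point Detection Methodology

Let $\mathbb P_1\neq\mathbb P_2$ be distributions with densities $p_1,p_2$ and let $\tau\in(0,1)$. For $n\geqslant 1/\tau$ set $a:=\lfloor\tau n\rfloor$. Consider independent observations $X_{1,n},\dots,X_{n,n}$, of which the first $a$ have distribution $\mathbb P_1$ and the others have distribution $\mathbb P_2$. We write $X_i$ for $X_{i,n}$. All ratios and integrals are taken on the set $\{p_1+p_2>0\}$, which contains the observations almost surely.

## 2.1 The Estimator

Fix an initial split $s\in(0,1)$. Give the label $Y=1$ to the first $\lfloor sn\rfloor$ observations and the label $Y=2$ to the others. Train a classifier on this labeled sample $\mathbf Z_n$, and let $\hat p_i:=\hat p_{\mathbf Z_n}(X_i)\in[0,1]$ be its predicted probability of label 1 at $X_i$.

Let $\log_\eta(x):=\log((1-\eta)x+\eta)$ with $\eta\in(0,1)$. The restriction $\eta<1$ is implicit in the thesis, since $\log_1\equiv0$, and explicit in the journal version. The estimator is $\hat\alpha_n:=\hat a/n$, where

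$$
\hat a\in\operatorname*{arg\,max}_{j=1,\dots,n}\ \sum_{i=1}^{j}\log_\eta\Big(\frac{\hat p_i}{s}\Big)+\sum_{i=j+1}^{n}\log_\eta\Big(\frac{1-\hat p_i}{1-s}\Big). \tag{2.1}
$$

Ties may be broken by any measurable rule.

## 2.2 Consistency of the Classifier

For $w\in[0,1]$ write $m_w:=wp_1+(1-w)p_2$. In the limit, the proportions of $\mathbb P_1$-observations to the left and to the right of the split are

$$
u:=\min\Big\{1,\frac{\tau}{s}\Big\},\qquad v:=\max\Big\{0,\frac{\tau-s}{1-s}\Big\}.
$$

They satisfy $su+(1-s)v=\tau$ and $0\leqslant v<\tau<u\leqslant1$. The Bayes classifier $p^*(x)=\mathbb P(Y=1\mid X=x)$ is therefore given by

$$
\frac{p^*}{s}=\frac{m_u}{m_\tau},\qquad \frac{1-p^*}{1-s}=\frac{m_v}{m_\tau}. \tag{2.2}
$$

We call the classifier *consistent* if its errors $e_i:=|\hat p_i-p^*(X_i)|$ satisfy

$$
\Delta_n:=\frac1n\sum_{i=1}^n e_i\to0\quad\text{in probability.} \tag{2.3}
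$$

As $0\leqslant\Delta_n\leqslant1$, this is equivalent to $\mathbb E[\Delta_n]\to0$.

One could instead define $p^*$ through the exact proportions at sample size $n$. This changes the coefficients in (2.2) by $\mathcal O(1/n)$. Since $m_\tau\geqslant\min\{\tau,1-\tau\}(p_1+p_2)$, it changes $p^*$ by $\mathcal O(1/n)$ uniformly, so (2.3) is unaffected.

Londschien (2019, Section 2.2) asks for consistent in-sample class probabilities without fixing a mode of convergence. Condition (2.3) says only that the prediction at a uniformly drawn sample point is consistent in probability. It follows from in-sample consistency in mean square, and from the uniform consistency assumed in the journal version. Consistency at new points alone cannot be the hypothesis, as the following extreme case of the overfitting in Londschien et al. (2023, Figure 3) shows.

**Example.** *Let $\mathbb P_1,\mathbb P_2$ have no atoms and let $s\neq\tau$. Alter any classifier at the training points only, so that $\hat p_i=1$ for $i\leqslant\lfloor sn\rfloor$ and $\hat p_i=0$ otherwise. Its prediction at a new observation is almost surely unchanged. However, the objective in (2.1) increases strictly up to $\lfloor sn\rfloor$ and decreases strictly afterwards. Hence $\hat\alpha_n\to s\neq\tau$.*

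# 3 Theoretical Results

For the Bayes classifier, the increments of the objective in (2.1) turn out to be log-likelihood ratios between two mixtures of $p_1$ and $p_2$. The following lemma is all that we need to know about them.

**Lemma 1.** *If $0<\mu<\lambda<1$, then $\mathbb E_{\mathbb P_2}[m_\lambda/m_\mu]<1$ and $\mathbb E_{\mathbb P_1}[m_\mu/m_\lambda]<1$.*

It leads to the main result, whose second assertion is Theorem 4 of Londschien (2019).

**Theorem 2.** *In the setting of Section 2 there is a constant $C$, depending only on $\mathbb P_1,\mathbb P_2,\tau,s,\eta$, such that for every classifier and every $n\geqslant1/\tau$,*

$$
\mathbb E|\hat\alpha_n-\tau|\leqslant C\Big(\frac1n+\mathbb E[\Delta_n]\Big).
$$

*In particular, if the classifier is consistent, then $\mathbb P(|\hat\alpha_n-\tau|>\varepsilon)\to0$ for every $\varepsilon>0$.*

*Proof.* See Appendix. □

The same argument covers the journal version. For fixed distributions it removes the factor $\log(n)$ from the rate obtained there.

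**Corollary 3.** *If $\max_{i\leqslant n}e_i\to0$ in probability, then $\hat\alpha_n-\tau=\mathcal O_{\mathbb P}(1/n)$.*

The proofs allow the $\hat p_i$ to be arbitrary $[0,1]$-valued random variables. Both results thus also apply to out-of-bag and leave-one-out predictions.

**Comparison with earlier proofs.** The established route first shows that the expected gain curve peaks at the change point, and then bounds the deviations of the curve from its expectation. In the thesis, the first part is an identity for Kullback–Leibler divergences of mixtures (Lemma 5 there). The second is an extension of a limit theorem of Erdős and Kac (1946), which needs the central limit theorem, a first passage decomposition and the reflection principle (Lemma 6 there). Adiga and Tandon (2022) also center the increments by Kullback–Leibler divergences, and then apply Ottaviani's inequality. For the journal version, we compare with the result as stated in its main text, and have not made a line by line comparison with its appendix.

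This route can be shortened with Hoeffding's inequality and a union bound. One then still needs the sign of the drift, a bound on the increments and Hoeffding's lemma, which together produce an exponential moment below one. Lemma 1 gives such a moment in one line.

The thesis also applies its Lemma 6, which assumes independence, to increments that all depend on the same fitted classifier. We use independence only for the Bayes classifier, and the fitted one enters through a deterministic inequality.

**Origin of the ideas.** Writing the Bayes increments as log-ratios of mixtures is due to Londschien (2019). The use of exponential moments goes back to Chernoff (1952), and their weighted summation over all candidates is the device of Golubev and Spokoiny (2009, Theorem 2.1). Lemma 1 is an elementary strict form of a principle from robust testing (Huber, 1965): a likelihood ratio between the closest members of two convex families also separates their other members. What we add is that $\log_\eta$ produces exactly this situation, and that the resulting bound tolerates arbitrarily dependent prediction errors.

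# 4 Conclusion

For the Bayes classifier, the exponentiated gain curve, divided by its value at the change point, decays geometrically in expectation. A fitted classifier can offset this decay only over a distance proportional to its total error. Consistency and the rate $1/n$ both follow from these two facts. We have not tried to optimize the constants.

# A Proofs

**Lemma 1.** *If $0<\mu<\lambda<1$, then $\mathbb E_{\mathbb P_2}[m_\lambda/m_\mu]<1$ and $\mathbb E_{\mathbb P_1}[m_\mu/m_\lambda]<1$.*

*Proof.* Since $p_2$, $m_\lambda$ and $m_\mu$ integrate to one and $\mathbb P_1\neq\mathbb P_2$,

$$
\mathbb E_{\mathbb P_2}\Big[\frac{m_\lambda}{m_\mu}\Big]-1=\int\frac{(p_2-m_\mu)(m_\lambda-m_\mu)}{m_\mu}=-\mu(\lambda-\mu)\int\frac{(p_1-p_2)^2}{m_\mu}<0.
$$

For the second claim, exchange $p_1$ and $p_2$ and replace $(\mu,\lambda)$ by $(1-\lambda,1-\mu)$. □

**Theorem 2.** *In the setting of Section 2 there is a constant $C$, depending only on $\mathbb P_1,\mathbb P_2,\tau,s,\eta$, such that for every classifier and every $n\geqslant1/\tau$,*

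$$
\mathbb E|\hat\alpha_n-\tau|\leqslant C\Big(\frac1n+\mathbb E[\Delta_n]\Big).
$$

*In particular, if the classifier is consistent, then $\mathbb P(|\hat\alpha_n-\tau|>\varepsilon)\to0$ for every $\varepsilon>0$.*

*Proof.* For $q\in[0,1]$ let $\varphi(q):=\log_\eta\big(\frac qs\big)-\log_\eta\big(\frac{1-q}{1-s}\big)$. The derivative of $\log_\eta$ lies between $0$ and $1/\eta$ on $[0,\infty)$, so $\varphi$ is Lipschitz with constant $L:=1/(\eta s(1-s))$. Define the fitted and the Bayes gain curves

$$
\hat G(j):=\sum_{i=1}^j\varphi(\hat p_i),\qquad G(j):=\sum_{i=1}^j\varphi(p^*(X_i)).
$$

The objective in (2.1) differs from $\hat G(j)$ by a term not depending on $j$, so $\hat G(a)-\hat G(\hat a)\leqslant0$. Let $I$ be the set of the $|\hat a-a|$ indices $i$ with $\min\{a,\hat a\}<i\leqslant\max\{a,\hat a\}$. Then

$$
G(a)-G(\hat a)\leqslant\big(G(a)-G(\hat a)\big)-\big(\hat G(a)-\hat G(\hat a)\big)\leqslant L\sum_{i\in I}e_i. \tag{A.1}
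$$

By (2.2),

$$
e^{\varphi(p^*)}=\frac{(1-\eta)m_u+\eta m_\tau}{(1-\eta)m_v+\eta m_\tau}=\frac{m_\lambda}{m_\mu},
$$

where $\lambda:=(1-\eta)u+\eta\tau$ and $\mu:=(1-\eta)v+\eta\tau$ satisfy $0<\mu<\lambda<1$. Hence

$$
e^{G(j)-G(a)}=\prod_{i=a+1}^{j}\frac{m_\lambda}{m_\mu}(X_i)\quad(j\geqslant a),\qquad e^{G(j)-G(a)}=\prod_{i=j+1}^{a}\frac{m_\mu}{m_\lambda}(X_i)\quad(j\leqslant a).
$$

The observations have distribution $\mathbb P_2$ in the first product and $\mathbb P_1$ in the second. By Lemma 1 there is a $c>0$, depending only on $\mathbb P_1,\mathbb P_2,\lambda,\mu$, such that every factor has expectation at most $e^{-2c}$. The factors are independent, so

$$
W:=\sum_{j=1}^n e^{G(j)-G(a)+c|j-a|}\quad\text{satisfies}\quad\mathbb E[W]\leqslant\sum_{k\in\mathbb Z}e^{-c|k|}=:K<\infty.
$$

Bound $W$ from below by its term with $j=\hat a$, take logarithms and apply (A.1). This gives

$$
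c\,|\hat a-a|\leqslant\log W+L\sum_{i\in I}e_i. \tag{A.2}
$$

Now $\log W\leqslant W$, $\sum_{i\in I}e_i\leqslant n\Delta_n$ and $|a-\tau n|\leqslant1$. Taking expectations therefore yields

$$
\mathbb E|\hat\alpha_n-\tau|\leqslant\frac{1+K/c}{n}+\frac Lc\,\mathbb E[\Delta_n].
$$

For a consistent classifier the right-hand side tends to zero, and Markov's inequality gives the second assertion. □

**Corollary 3.** *If $\max_{i\leqslant n}e_i\to0$ in probability, then $\hat\alpha_n-\tau=\mathcal O_{\mathbb P}(1/n)$.*

*Proof.* Recall that $|I|=|\hat a-a|$. On the event $\{\max_ie_i\leqslant c/(2L)\}$, inequality (A.2) thus gives $\frac c2|\hat a-a|\leqslant\log W$. By Markov's inequality, for every $k>0$,

$$
\mathbb P(|\hat a-a|\geqslant k)\leqslant Ke^{-ck/2}+\mathbb P\Big(\max_{i\leqslant n}e_i>\frac{c}{2L}\Big).
$$

Let first $n$ and then $k$ tend to infinity. □
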